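# Exact Convergence Rates and Information Bounds for Gaussian Template Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An evaluator who profiles a device with finitely many traces extracts less information than the device leaks. Masure, Cassiers, Hendrickx and Standaert (TCHES 2023) bounded this loss, called the regret, for the main profiling tools. For pooled Gaussian templates with $Q$ classes, $D$ time samples and $N$ traces, they conjectured a rate $\mathcal O(QD/N)$. Their proof covers $Q=2$, is asymptotic, and carries a factor that grows with the signal-to-noise ratio.
We first prove the conjecture for every $Q$, with explicit finite-sample bounds that do not depend on the means or the covariance. We then determine the leading constant for pooled, diagonal and general templates. If each class has $d$ parameters of its own, the worst-case expected regret is $(1+o(1))(Q-1)d/(2N)$ whenever $Qd\to\infty$ and $Qd/N\to0$, and no learning algorithm does better. Finally, we show that the expected training information of templates bounds the mutual information from above up to a second-order term, although templates do not maximize it.

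**Keywords:** Profiled Attacks · Gaussian Templates · Perceived Information · Training Information

## 1 Introduction

A profiled side-channel evaluation starts by learning a leakage model from an open device. The Mutual Information (MI) measures what the device leaks, and the Perceived Information (PI) measures what the learned model extracts [RSV+11, BHM+19]. Their difference is the *regret*. Unless it is small, an evaluation may report security where the measurement campaign was merely too short.

Masure *et al.* gave the first systematic analysis of this issue [MCHS23]. They introduced the Training Information (TI), which provides an upper bound for the learning algorithms that maximize it. Their main result is a table of convergence rates for neural networks, logistic regression and Gaussian templates.

For templates [CRR02], which are among the most widely used of these tools, three questions remained:

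1. Is the regret of *pooled* templates [CK13] linear in the trace length $D$, although about $D^2/2$ covariance entries are estimated? This is conjectured in [MCHS23, Sec. 6.2.2].
2. What are the constants, and can another learning algorithm converge faster? The tightness argument in [MCHS23, App. D.1.1] concerns an upper bound on the regret, not the regret itself.
3. Does the TI bound the MI for templates, which are not TI maximizers?

We answer these questions in order. Theorem 1 proves the conjecture. Theorem 2, our main result, gives the leading constant uniformly over all means and covariances, and Theorem 3 matches it with a lower bound for every learning algorithm. Theorem 4 bounds the expected TI on both sides. Table 1 summarizes the rates.

**Table 1:** Regret on Gaussian leakages, in nats. The last two columns bound the worst-case expected regret up to a factor $1+o(1)$, uniformly in $Q$ and $D$ as the entry tends to zero. Here $\Delta$ is the Mahalanobis distance between the two classes.

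| Templates | [MCHS23] | Upper bound (Thm. 2) | Lower bound, any algorithm (Thm. 3) |
|---|---|---|---|
| Pooled | $\mathcal O\big((\Delta^2+1)\frac DN\big)$, $Q=2$ only | $\frac{(Q-1)(D+1)}{2N}$ | $\frac{(Q-1)D}{2N}$ |
| Diagonal | $\mathcal O\big(\frac{QD}N\big)$ | $\frac{(Q-1)(2D+1)}{2N}$ | $\frac{(Q-1)D}{N}$ |
| General | $\mathcal O\big(\frac{QD^2}N\big)$ | $\frac{(Q-1)(D+1)(D+2)}{4N}$ | $\frac{(Q-1)D(D+3)}{4N}$ |

### 1.1 Related Works

Pooled templates are the linear discriminant analysis of statistics. Efron compared it with logistic regression for two classes [Efr75], Bull and Donner did so for several classes [BD87], and Liang and Jordan treated exponential families [LJ08]. These works fix the distribution and let $N\to\infty$. In that limit a well-specified generative estimator is at least as efficient as its discriminative counterpart. This already predicts the constant of Theorem 2, and our projection argument has the same geometric origin. What such limits do not provide is a bound for given $N,Q,D$ that holds for all leakages. In particular, they do not cover $QD\ll N\ll D^2$, where pooled templates are not even consistent as density estimates.

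Among finite-sample results, Chardon, Lerasle and Mourtada obtain an excess log-loss $\mathcal O((D+\log(1/\delta))/N)$ for two-class logistic regression with Gaussian design [CLM24]. There, the required sample size necessarily grows with the signal strength. Zheng *et al.* compare multiclass naive Bayes and logistic regression, with a rate $N^{-1/2}$ for the log-loss of the latter [ZWB+23]. Bing, Li and Wegkamp bound the misclassification risk of multiclass discriminant rules under conditions on the distances between classes [BLW24]. Recent side-channel works study how to interpret or estimate information metrics [IUH25, CRBO24]. We know of no earlier uniform bound of the form given here.

Several of our tools are classical. The Wishart decomposition behind Theorem 1 is the one used for Hotelling's statistic [Mui82] and for the loss of adaptive filters [RMB74]. Theorem 3 combines the optimality of Bayesian predictive densities [Ait75] with the van Trees inequality [GL95]. Theorem 4 applies a convexity argument like that of [BHM+19] to the unbiased density estimator of Ghurye and Olkin [GO69].

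## 2 Background

**Notations.** Logarithms are natural. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The symbol $\mathbb E$ averages over the profiling set, and $\mathbb E_{\mathsf p}$ over a fresh trace and its label. The letters $C$ and $\epsilon_0$ denote positive absolute constants, and $C$ may change from line to line.

### 2.1 Information Theoretic Metrics

The target $Y$ is uniform over $Q\ge2$ classes. Given $Y=y$, the trace $\boldsymbol L\in\mathbb R^D$ has density $\mathsf f_y$, and $\mathsf p(y\mid\boldsymbol l)$ is the resulting posterior. As in [MCHS23, Sec. 6], the profiling set $(y_i,\boldsymbol l_i)_{i\le N}$ has $n=N/Q$ independent traces per class. If a learning algorithm $\mathcal A$ returns the model $\mathsf m$, we set

$$\mathsf{PI}=\log Q+\mathbb E_{\mathsf p}\log\mathsf m(Y\mid\boldsymbol L),\qquad \mathsf{TI}_N=\log Q+\frac1N\sum_i\log\mathsf m(y_i\mid\boldsymbol l_i).$$

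The MI is the PI of $\mathsf p$, and the regret is $\mathsf R(\mathcal A)=\mathsf{MI}-\mathsf{PI}\ge0$.

**Lemma 1.** *The following hold for arbitrary densities $\mathsf f_y$.*

*(a) If $\mathsf m$ is obtained from densities $\mathsf f'_y$ by Bayes' rule, then $\mathsf R\le\frac1Q\sum_y\mathsf D_{\mathsf{KL}}(\mathsf f_y\|\mathsf f'_y)$.*

*(b) If $\mathsf m(y\mid\boldsymbol l)\propto\mathsf p(y\mid\boldsymbol l)e^{\zeta(y,\boldsymbol l)}$ and $\mathbb E_{\mathsf p}\zeta=0$, then $\mathsf R\le\log\mathbb E_{\mathsf p}e^\zeta$.*

*Proof.* Part (a) is [MCHS23, Thm. 10] and follows from the chain rule for the divergence. In (b), $\mathsf R=\mathbb E_{\mathsf p}\log\mathbb E_{\mathsf p}[e^\zeta\mid\boldsymbol L]$, and Jensen's inequality applies. □

### 2.2 Gaussian Templates

From now on $\mathsf f_y=\mathcal N(\mu_y,\Sigma_y)$ with $\Sigma_y$ invertible. We consider three families $\mathcal G$ of leakages. Each has its template attack $\mathsf{TA}$, which applies Bayes' rule to $\widehat{\mathsf f}_y=\mathcal N(\widehat\mu_y,\widehat\Sigma_y)$, where $\widehat\mu_y$ is the class average.

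- **General.** The $\Sigma_y$ are arbitrary, and $\widehat\Sigma_y$ is the unbiased sample covariance of class $y$. We set $d=D(D+3)/2$.
- **Diagonal.** The $\Sigma_y$ are diagonal, and only the diagonal of the sample covariance is kept. We set $d=2D$.
- **Pooled** (p-gTA). The $\Sigma_y$ are equal, and the $Q$ sample covariances are averaged. We set $d=D$.

Thus $d$ counts the parameters specific to one class. We also put

$$\nu=N-Q,\qquad J=(Q-1)(d+1),\qquad \epsilon=Qd/N=d/n .$$

Since the model is well specified, the learnable information of [MCHS23] equals the MI.

## 3 Convergence Rate of Pooled Templates

### 3.1 A Bound for Any Number of Classes

Applying Lemma 1(a) to the pooled templates themselves costs about $D^2/(4N)$ for the covariance. However, many generative models share the same posterior, and the lemma may be applied to any of them. The estimated means differ in at most $Q-1$ directions. The marginal of the templates in the remaining directions cancels in Bayes' rule, so the analysis may replace its covariance by the true one. This leads to the next theorem, proven in Appendix B.

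**Theorem 1.** *Consider any pooled Gaussian leakage. Assume $\nu\ge D+2$, and let $r=\min(Q-1,D)$ and $\alpha=\nu/(\nu-D-1)$. Then*

$$\mathbb E\,\mathsf R(\textsf{p-gTA})\le\frac{\alpha QD}{2N}+\frac{\alpha^3rD}{2\nu}\le\alpha^3\frac{QD}{N-Q}.\tag{1}$$

*Moreover, if $0<\delta<1$ and $\nu\ge300\,(D+\log(4/\delta))$, then with probability at least $1-\delta$,*

$$\mathsf R(\textsf{p-gTA})\le27\,\frac{QD+2\log(4/\delta)}{N-Q}.\tag{2}$$

As $N-Q\ge N/2$, this proves the conjecture. Even for $Q=2$, it removes the factor $\Delta^2+1$ from [MCHS23, Cor. 5].

### 3.2 Regression-Based Templates

For large targets, the means are usually fitted by linear regression [SLP05, CDSU23]. The number of classes then disappears from the bound.

**Corollary 1.** *Consider a pooled leakage with $\mu_y=A\phi(y)$, where $\phi(y)\in\mathbb R^b$ is known, $b\geq2$, and the first coordinate of $\phi$ is $1$. In place of equal class sizes, assume that $\frac1N\sum_i\phi(y_i)\phi(y_i)^\top=\frac1Q\sum_y\phi(y)\phi(y)^\top$ and that this matrix is invertible. Estimate $A$ by least squares, and the covariance by the residual scatter matrix divided by $N-b$. Then Theorem 1 holds with $Q$ replaced by $b$ throughout.*

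## 4 Exact Convergence Rates

### 4.1 The Leading Constant

When $D\ge Q$, Equation 1 loses a factor of about two. To remove it, we project the error of the log-density orthogonally to the terms that cancel in Bayes' rule. Only $J$ dimensions remain, and each costs at most about $1/(2N)$. The proof is in Appendix C.1.

**Theorem 2.** *For each of the three families, every leakage in the family, and all $Q,D,N$ with $\epsilon\le\epsilon_0$,*

$$\mathbb E\,\mathsf R(\mathsf{TA})\le\big(1+C\epsilon^{1/5}\big)\frac{(Q-1)(d+1)}{2N}.$$

### 4.2 On the Optimality of Templates

The matching lower bound covers every learning algorithm, including logistic regression and neural networks. It is proven in Appendix C.2.

**Theorem 3.** *For each of the three families, every learning algorithm $\mathcal A$, and all $Q,D,N$ with $\epsilon\le\epsilon_0$, some leakage in the family satisfies $\mathsf{MI}\le C\epsilon^{4/5}$ and*

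$$\mathbb E\,\mathsf R(\mathcal A)\ge\big(1-C\epsilon^{1/5}\big)\frac{(Q-1)d}{2N}.$$

The hard instances leak little, which is the situation of interest in security evaluations.

**Corollary 2.** *If $Qd\to\infty$ and $Qd/N\to0$, then*

$$\inf_{\mathcal A}\sup_{\mathcal G}\mathbb E\,\mathsf R(\mathcal A)\ \sim\ \sup_{\mathcal G}\mathbb E\,\mathsf R(\mathsf{TA})\ \sim\ \frac{(Q-1)d}{2N}.$$

No relation between $Q$ and $D$ is required. In particular, knowing the pooled covariance in advance does not improve the worst case to first order, because the hard pooled instances all have identity covariance.

## 5 Training Information of Templates

The TI bounds of [MCHS23, Prop. 1 and 3] assume that the learning algorithm maximizes the TI. The next theorem, proven in Appendix D, supplies their counterpart for templates.

**Theorem 4.** *Under the assumptions of Theorem 2, the template attack satisfies*

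$$\mathsf{MI}-C\epsilon^2\ \le\ \mathbb E\,\mathsf{TI}_N\ \le\ \mathsf{MI}+\big(1+C\sqrt\epsilon\big)\frac{(Q-1)(d+1)}{N}.$$

Together with Theorem 2, this shows that the expected gap between the TI and the PI is $\mathcal O(Qd/N)$.

*Remark 1.* Some slack is needed on the left. Take pooled templates with $Q=2$, $D=1$, unit variance and fixed $N$, and let $\Delta\to\infty$. From $\log(1+x)\le\sqrt x$ we get $\log2-\mathsf{MI}\le e^{-\Delta^2/8}$. Convexity gives $\log2-\mathsf{TI}_N\ge\log(1+e^{-\widehat\Delta^2/2})$, where $\widehat\Delta^2=(\widehat\mu_1-\widehat\mu_0)^2/\widehat\Sigma$. With probability $e^{-\mathcal O(\Delta)}$ we have $\widehat\Sigma\ge\Delta$ and $|\widehat\mu_1-\widehat\mu_0|\le2\Delta$, so that $\widehat\Delta^2\le4\Delta$. Hence $\mathbb E\,\mathsf{TI}_N<\mathsf{MI}$ for large $\Delta$.

## 6 Practical Use

The bounds of Theorem 1 can be computed before any trace is measured. Consider a 4-bit target with $D=1250$ and $N=450{,}000$. Equation 1 bounds the expected regret by $0.044$ nats for every pooled Gaussian leakage, whereas the covariance term $D^2/(4N)$ of the direct approach is about $0.87$. For a 32-bit target that leaks linearly in its bits, Corollary 1 replaces $Q=2^{32}$ by $b=33$.

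Equation 2 also turns the PI into an upper confidence bound on the MI. Finally, Corollary 2 gives a rule for planning a campaign. For small $\eta$ and large $Qd$, about $(Q-1)d/(2\eta)$ traces are necessary and sufficient to guarantee an expected regret of $\eta$ over the family.

## 7 Concluding Remarks

On Gaussian leakages, the worst-case cost of profiling is set by the class-specific parameters, and plain templates attain it. Our upper bounds rely on the Gaussian assumption and on a balanced profiling set. They do not control assumption errors, such as those caused by masking with unknown shares, and they leave the known upper bounds for neural networks and logistic regression unchanged. We do not claim that the exponent $1/5$, the constants in Equation 2, or the upper constant in Theorem 4 are optimal.

## A Preliminaries for the Proofs

Let $X$ be an $m\times D$ standard Gaussian matrix with $m\ge D+2$, and let $S=X^\top X/m$. We use the following published results.

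**Fact 1** ([Mui82, Sec. 3.2]). Split the coordinates into blocks $u,v$ of sizes $r\ge1$ and $k=D-r$. Then $B=S_{uv}S_{vv}^{-1}$ and $T=S_{uu}-BS_{vu}$ are independent, and

$$\mathbb EB=0,\quad\mathbb EB^\top B=\frac{r}{m-k-1}I,\quad\mathbb ET^{-1}=\frac m{m-D-1}I,\quad\det(mT)\sim\prod_{i=1}^r\chi^2_{m-k-i+1}.$$

Each diagonal entry of $S^{-1}$ has the law of $m/\chi^2_{m-D+1}$. Also $\mathbb E(S-I)^2=\frac{D+1}mI$, and $\operatorname{Var}\operatorname{Tr}(SM)=2\|M\|_F^2/m$ for symmetric $M$.

**Fact 2** ([DS01]). With probability at least $1-2e^{-t}$, $\|S^{1/2}-I\|\le(\sqrt D+\sqrt{2t})/\sqrt m$.

**Fact 3** ([BLM13, Jan97]). Let $F$ be a locally Lipschitz function of a standard Gaussian vector. Then $\operatorname{Var}F\le\mathbb E|\nabla F|^2$ (Poincaré). If $F$ is $\Lambda$-Lipschitz, then $F\le\mathbb EF+\Lambda\sqrt{2t}$ with probability at least $1-e^{-t}$. If $F$ is a polynomial of degree at most two, then $\|F\|_q\le q\|F\|_2$ for $q\ge2$ (hypercontractivity).

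**Fact 4** ([AY81]). The map $X\mapsto(X^\top X)^{1/2}$ is $\sqrt2$-Lipschitz for the Frobenius norm.

**Fact 5** (van Trees [GL95]). In a regular one-parameter model with Fisher information at most $\mathcal I$, give the parameter the prior density $a^{-1}\cos^2(\pi x/2a)$ on $[-a,a]$. Then every estimator from $n$ samples has Bayes mean squared error at least $(n\mathcal I+\pi^2/a^2)^{-1}$.

The digamma function satisfies $\psi(x)\le\log x-\frac1{2x}$ and $\psi'(x)\ge\frac1x+\frac1{2x^2}$. The first inequality gives, for $j\le m$,

$$\mathbb E\log(\chi_j^2/m)\le\log(j/m)-1/j\le-(m-j+1)/m.\tag{3}$$

We also note that $|1-s^{-2}|\le\frac52|s-1|$ on $[0.9,1.1]$. Therefore

$$\|S^{1/2}-I\|\le\tfrac1{10}\ \Longrightarrow\ (I-S^{-1})^2\preceq\tfrac{25}4(S^{1/2}-I)^2\ \text{ and }\ \|I-S^{-1}\|\le\tfrac14.\tag{4}$$

**Lemma 2.** *If $m\ge400D$, then $\mathbb E\|S-I\|^8\le C(D/m)^4$, $\ \Pr(\|I-S^{-1}\|>1/4)\le2e^{-m/800}$, and $\mathbb E\|S^{-1}\|^8\le C$.*

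*Proof.* The first claim follows by integrating Fact 2. The second follows from Fact 2 with $t=m/800$ and Equation 4. Outside this exceptional event, $\|S^{-1}\|\le5/4$. On it, use $\|S^{-1}\|\le\operatorname{Tr}S^{-1}$, whose sixteenth moment is at most $CD^{16}$ by Fact 1. By Cauchy–Schwarz, the event contributes at most $CD^8e^{-m/1600}\le C$. □

**Normalization.** For each class, define

$$z=\Sigma_y^{-1/2}(\boldsymbol l-\mu_y),\qquad e_y=\Sigma_y^{-1/2}(\widehat\mu_y-\mu_y),\qquad S_y=\Sigma_y^{-1/2}\widehat\Sigma_y\Sigma_y^{-1/2},$$

and let $H_y=S_y-I$ and $K_y=I-S_y^{-1}=H_yS_y^{-1}$. The $e_y$ are independent $\mathcal N(0,I/n)$ vectors, independent of the $S_y$. Hence $\mathcal E=\frac1Q\sum_y|e_y|^2$ has the law of $\chi^2_{QD}/N$.

For general templates, the $S_y$ are independent copies of $S$ with $m=n-1$. For diagonal templates, they are the diagonals of such copies. For pooled templates, there is a single $S$ with $m=\nu$. In that case we drop the index $y$ from $S,H,K$ and assume $\Sigma_y=I$, which is allowed by affine equivariance. In all cases,

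$$2\mathsf D_{\mathsf{KL}}(\mathsf f_y\|\widehat{\mathsf f}_y)=\operatorname{Tr}S_y^{-1}-D+\log\det S_y+e_y^\top S_y^{-1}e_y.\tag{5}$$

Finally, for an orthogonal projector $P$ and a symmetric $M$, let $P^\perp=I-P$ and $[M]_P=M-P^\perp MP^\perp=MP+PMP^\perp$. Then

$$\|[M]_P\|\le2\|M\|,\qquad\|[M]_P\|_F^2\le2\|MP\|_F^2\le2\operatorname{rank}(P)\|M\|^2.\tag{6}$$

## B Proofs of Section 3

Condition on the estimated means, and choose a subspace $V$ of dimension $r$ that contains all their differences. Since $S$ is rotation invariant and independent of the means, we may write $\boldsymbol l=(u,v)$ with $u\in V$ and $v\in V^\perp$, and apply Fact 1 with $k=D-r$.

*Proof of Equation 1.* All the estimated means have the same second block $\widehat\mu^v$, so

$$\widehat{\mathsf f}_y(u,v)=\mathcal N(v;\widehat\mu^v,S_{vv})\;\mathcal N\big(u;\widehat\mu_y^u+B(v-\widehat\mu^v),T\big).$$

The first factor does not depend on $y$. Replacing $S_{vv}$ by $I$ in it therefore gives densities $\mathsf f'_y$ with the same posterior. A direct computation yields

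$$2\mathsf D_{\mathsf{KL}}(\mathsf f_y\|\mathsf f'_y)=\log\det T+\operatorname{Tr}\big(T^{-1}(I+BB^\top)\big)-r+|e_y^v|^2+\big|T^{-1/2}(e^u_y-Be_y^v)\big|^2.$$

We average over $S$, using Fact 1.

- By Equation 3, $\mathbb E\log\det T\le-\big(rk+r(r+1)/2\big)/\nu$.
- The trace minus $r$ has mean $r(\alpha-1)+\frac{\alpha rk}{\nu-k-1}\le\frac r\nu\big(\alpha(D+1)+\alpha^2k\big)$.
- The last two terms have mean $\alpha|e_y^u|^2+\big(1+\frac{\alpha r}{\nu-k-1}\big)|e_y^v|^2$. This is at most $\alpha|e_y|^2$, because $\alpha\big(1-\frac r{\nu-k-1}\big)=\frac\nu{\nu-k-1}\ge1$.

Altogether,

$$2\,\mathbb E_S\,\mathsf D_{\mathsf{KL}}(\mathsf f_y\|\mathsf f'_y)\le\alpha|e_y|^2+\frac r\nu\Big(\alpha(D+1)+(\alpha^2-1)k-\frac{r+1}2\Big).\tag{7}$$

Since $r\ge1$ and $k\le D-1$, the parenthesis is at most $(\alpha^2+\alpha-1)D\le\alpha^3D$. Lemma 1(a) and $\mathbb E\,\mathcal E=QD/N$ conclude. □

*Proof of Equation 2.* Let $P$ project onto $V$, and suppose $\|K\|\le1/4$. By Equation 6, the matrix $\Omega=I-[K]_P=S^{-1}+P^\perp KP^\perp$ has its spectrum in $[1/2,3/2]$. As $P^\perp\widehat\mu_y$ does not depend on $y$, the densities $\mathcal N(\widehat\mu_y,\Omega^{-1})$ have the same posterior as the templates. We apply Lemma 1(a) to them and use $-x-\log(1-x)\le x^2$ for $|x|\le1/2$. This gives

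$$\mathsf R\le\tfrac12\|[K]_P\|_F^2+\tfrac34\mathcal E\le\|KP\|_F^2+\tfrac34\mathcal E\qquad\text{whenever }\|K\|\le\tfrac14.\tag{8}$$

Let $t=\log(4/\delta)$ and $F=\|(S^{1/2}-I)P\|_F$. We use three events.

- Since $(\sqrt D+\sqrt{2t})^2\le3(D+t)\le\nu/100$, Fact 2 and Equation 4 give $\|K\|\le1/4$ and $\|KP\|_F^2\le\frac{25}4F^2$, except with probability $2e^{-t}$.
- Since $(S^{1/2}-I)^2\preceq H^2$, we have $\mathbb EF^2\le r(D+1)/\nu\le2QD/\nu$. By Fact 4, $F$ is $\sqrt{2/\nu}$-Lipschitz in $X$. So $F^2\le(4QD+8t)/\nu$, except with probability $e^{-t}$.
- By Fact 3, $\mathcal E\le(2QD+4t)/N$, except with probability $e^{-t}$.

On their intersection, Equation 8 gives $\mathsf R\le(26.5\,QD+53\,t)/\nu$. □

*Proof of Corollary 1.* The two proofs use only three properties: the estimated means differ within $r$ dimensions, $\mathcal E\sim\chi^2_{QD}/N$, and $\nu S$ is a Wishart matrix with $\nu$ degrees of freedom, independent of the means. For least squares, the differences span at most $b-1$ dimensions, and the residual scatter matrix is an independent Wishart matrix with $N-b$ degrees of freedom. Let $G$ be the matrix in the statement. The rows of $\widehat A-A$ are independent $\mathcal N(0,(NG)^{-1})$ vectors, so $\mathcal E=\operatorname{Tr}\big((\widehat A-A)G(\widehat A-A)^\top\big)\sim\chi^2_{bD}/N$. □

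## C Proofs of Section 4

We take $\epsilon_0$ small enough for Lemma 2 to apply. Note that $\epsilon/2\le J/N\le2\epsilon$ and $N/\nu\le1+2\epsilon$.

### C.1 Proof of Theorem 2

We first record a bound that suffices when $Q$ is large. We then define the projection, bound its moments, and conclude.

**A bound for many classes.** Take $r=D$ and $k=0$ in Equation 7, and replace $\nu$ by $n-1$, including in $\alpha$. For a general template this gives

$$2\,\mathbb E\,\mathsf D_{\mathsf{KL}}(\mathsf f_y\|\widehat{\mathsf f}_y)\le\frac{\alpha D}n+\Big(\alpha-\frac12\Big)\frac{D(D+1)}{n-1}\le(1+C\epsilon)\frac dn.$$

Summing the one-dimensional case over the coordinates gives the same final bound for a diagonal template. With Lemma 1(a) and Theorem 1, we obtain

$$\mathbb E\,\mathsf R\le(1+C\epsilon)\frac{Qd}{2N}\times\begin{cases}1&\text{(general, diagonal)},\\1+D/Q&\text{(pooled)}.\end{cases}\tag{9}$$

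**The projection.** Let $\mathcal T$ be the space of functions

$$\tau(y,\boldsymbol l)=c_y+w_y^\top z+\tfrac12\big(z^\top M_yz-\operatorname{Tr}M_y\big),$$

where the symmetric matrices $M_y$ are arbitrary, diagonal or all equal, according to the family. We write $\tau=(c_y,w_y,M_y)$, and equip $\mathcal T$ with $\langle\tau,\tau'\rangle=\mathbb E_{\mathsf p}[\tau\tau']$ and the associated norm $\|\cdot\|_{\mathsf p}$. Then

$$\sigma_y(\tau)^2:=\mathbb E_{\mathsf p}[\tau^2\mid Y=y]=c_y^2+|w_y|^2+\tfrac12\|M_y\|_F^2,\qquad\|\tau\|_{\mathsf p}^2=\frac1Q\sum_y\sigma_y(\tau)^2.$$

Let $\mathcal T_0\subset\mathcal T$ consist of the functions of $\boldsymbol l$ alone. These are the polynomials of degree at most two, without cross terms in the diagonal case. In the pooled case, $\dim\mathcal T=Q(D+1)+\binom{D+1}2$ and $\dim\mathcal T_0=D+1+\binom{D+1}2$. In the other cases, the dimensions are $Q(d+1)$ and $d+1$. So the orthogonal projector $\Pi$ onto $\mathcal T_0^\perp$ always has rank $J$. It does not depend on the profiling set.

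The error of the log-density belongs to $\mathcal T$:

$$\xi=\log(\widehat{\mathsf f}_y/\mathsf f_y)=\big(-\mathsf D_{\mathsf{KL}}(\mathsf f_y\|\widehat{\mathsf f}_y),\ S_y^{-1}e_y,\ K_y\big).$$

Its linear part is $\xi_1=(0,e_y,H_y)$. Put $\zeta=\Pi\xi$ and $\zeta_1=\Pi\xi_1$. Since $\xi-\zeta\in\mathcal T_0$ and $\mathcal T_0$ contains the constants, $\zeta$ satisfies the hypotheses of Lemma 1(b).

**Lemma 3.** *Let $\kappa=1+Q/D$ in the pooled case and $\kappa=Q$ otherwise. Then*

$$\text{(i) }\ \mathbb E\|\zeta\|_{\mathsf p}^2\le(1+C\sqrt\epsilon)\frac JN,\qquad\text{(ii) }\ \mathbb E\max_y\sigma_y(\zeta)^2\le C\kappa\epsilon,\qquad\text{(iii) }\ \mathbb E\,\mathsf R^2\le C\epsilon^2.$$

*Proof.* For a fixed $\tau\in\mathcal T$, we have $\langle\xi_1,\tau\rangle=\frac1Q\sum_y\big(e_y^\top w_y+\frac12\operatorname{Tr}(H_yM_y)\big)$. This variable is centered. By independence and Fact 1, its variance in all three cases is $\frac1Q\sum_y\big(|w_y|^2/N+\|M_y\|_F^2/(2\nu)\big)$. Hence

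$$\mathbb E\langle\xi_1,\tau\rangle^2\le\|\tau\|_{\mathsf p}^2/\nu,\qquad\text{and so}\qquad\mathbb E\|\zeta_1\|_{\mathsf p}^2\le J/\nu.\tag{10}$$

By Minkowski's inequality, (i) follows once we show $\mathbb E\|\zeta-\zeta_1\|_{\mathsf p}^2\le C\epsilon^2$. The remainder before projection is

$$\xi-\xi_1=\big(-\mathsf D_{\mathsf{KL}}(\mathsf f_y\|\widehat{\mathsf f}_y),\ -K_ye_y,\ -H_y^2S_y^{-1}\big).$$

*General and diagonal templates.* Let $U_y=\|H_y\|_F^2+|e_y|^2$. Each of the three components of the remainder has Euclidean or Frobenius norm at most $\|S_y^{-1}\|U_y$. For the first one, this follows from Equation 5 and $s^{-1}-1+\log s\le(s-1)^2/s$.

The variable $U_y$ is a sum of at most $2d$ squares of Gaussian polynomials of degree at most two, each with second moment at most $2/(n-1)$. By hypercontractivity, $\|U_y\|_4\le C\epsilon$. Lemma 2 gives $\mathbb E\|S_y^{-1}\|^4\le C$. This includes the diagonal case, as a diagonal entry is at least the smallest eigenvalue. Thus $\mathbb E\big[\|S_y^{-1}\|^2U_y^2\big]\le C\epsilon^2$, which proves (i), and also (iii) by Lemma 1(a). Claim (ii) follows from $\sigma_y(\zeta)^2\le Q\|\zeta\|_{\mathsf p}^2$.

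*Pooled templates, claim (i).* Here the remainder need not be small before projection. Let $P_0$ project onto the span of the differences of the *true* means. Then $P_0^\perp z$ is a function of $\boldsymbol l$ alone. Modulo $\mathcal T_0$, the remainder therefore equals

$$\Big(-\tfrac12\big(e_y^\top S^{-1}e_y-\tfrac1n\operatorname{Tr}S^{-1}\big),\ -Ke_y,\ -[H^2S^{-1}]_{P_0}\Big).$$

By Lemma 2 and Equation 6, the expected squared norms of these components are at most

$$\frac{\mathbb E\|S^{-1}\|_F^2}{2n^2}\le\frac{C\epsilon^2}D,\qquad\epsilon\,\mathbb E\|K\|^2\le\frac{C\epsilon^2}Q,\qquad2Q\,\mathbb E\big[\|H\|^4\|S^{-1}\|^2\big]\le\frac{C\epsilon^2}Q.$$

We deduce the following bound, which implies (i):

$$\mathbb E\|\zeta-\zeta_1\|_{\mathsf p}^2\le C\epsilon^2\Big(\frac1Q+\frac1D\Big)=\frac{C\kappa\epsilon^2}{Q}.\tag{11}$$

*Pooled templates, claim (ii).* By Equation 11, $\mathbb E\max_y\sigma_y(\zeta-\zeta_1)^2\le C\kappa\epsilon^2$. It remains to treat $\zeta_1$. Each of the $D+1$ coordinates of $(c_y,w_y)$ is a linear form of norm $\sqrt Q$ on $\mathcal T$. By Equation 10, its value at $\Pi\xi_1$ has second moment at most $Q/\nu$. The common matrix $M$ of $\zeta_1$ satisfies $\frac12\|M\|_F^2\le\|\zeta_1\|_{\mathsf p}^2$. Hence

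$$\mathbb E\,\sigma_y(\zeta_1)^2\le\big(Q(D+1)+J\big)/\nu\le C\epsilon.$$

Now view $\xi_1$ as a function of the standard Gaussian vector $\big((\sqrt n\,e_y)_y,X\big)$. Since $\|\mathrm dH\|_F\le2\|X\|\,\|\mathrm dX\|_F/\nu$, its differential has squared operator norm at most $(1+2\|S\|)/\nu$. The seminorm $\sigma_y\circ\Pi$ is $\sqrt Q$-Lipschitz, so the Poincaré inequality gives $\operatorname{Var}\sigma_y(\zeta_1)\le CQ/N$. Therefore

$$\mathbb E\max_y\sigma_y(\zeta_1)^2\le2\max_y\big(\mathbb E\,\sigma_y(\zeta_1)\big)^2+2\sum_y\operatorname{Var}\sigma_y(\zeta_1)\le C\epsilon+\frac{CQ^2}N\le C\kappa\epsilon.$$

*Pooled templates, claim (iii).* When $\|K\|\le1/4$, Equation 8 gives $\mathsf R\le Q\|K\|^2+\mathcal E$. This bound has second moment at most $C\epsilon^2$ by Lemma 2. In any case, Lemma 1(a) and Equation 5 give $2\mathsf R\le D\|S\|+(D+\mathcal E)\|S^{-1}\|$, so $\mathbb E\,\mathsf R^4\le CD^4$. By Cauchy–Schwarz, the event $\|K\|>1/4$ contributes at most $CD^2e^{-\nu/1600}\le CD^2/\nu^2\le C\epsilon^2$ to $\mathbb E\,\mathsf R^2$. □

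**Putting everything together.** Let $\eta=\epsilon^{1/5}$, which we may assume to be at most $1/6$.

Suppose first that $\kappa>2/\eta$. Then $1/Q\le\eta$, and $D/Q\le\eta$ in the pooled case. Theorem 2 follows from Equation 9.

Suppose now that $\kappa\le2/\eta$, and let $\mathcal B$ be the event $\max_y\sigma_y(\zeta)>\eta$. By Lemma 3(ii), $\Pr(\mathcal B)\le C\epsilon/\eta^3=C\eta^2$. Outside $\mathcal B$, hypercontractivity and $j!\ge(j/e)^j$ give

$$\sum_{j\ge3}\frac{\mathbb E_{\mathsf p}[|\zeta|^j\mid Y=y]}{j!}\le\sum_{j\ge3}\big(e\,\sigma_y(\zeta)\big)^j\le41\,\eta\,\sigma_y(\zeta)^2.$$

Since $\mathbb E_{\mathsf p}\zeta=0$, Lemma 1(b) yields $\mathsf R\le(\frac12+41\eta)\|\zeta\|_{\mathsf p}^2$ outside $\mathcal B$. By Lemma 3(i) and (iii),

$$\mathbb E\,\mathsf R\le\Big(\frac12+41\eta\Big)\mathbb E\|\zeta\|_{\mathsf p}^2+\sqrt{\mathbb E\,\mathsf R^2\,\Pr(\mathcal B)}\le(1+C\eta)\frac J{2N}.\qquad\square$$

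### C.2 Proof of Theorem 3

**A family of weak leakages.** Let $\gamma=\mathcal N(0,I_D)$. The polynomials $l_i$, $(l_i^2-1)/\sqrt2$ and $l_il_j$ for $i<j$ are centered and orthonormal under $\gamma$. Let $\boldsymbol h$ list those of the first type (pooled), of the first two types (diagonal), or of all three types (general). It has $d$ entries.

Put $\rho=\epsilon^{2/5}$. For $|\theta|\le\rho$, let $g_\theta=e^{\theta^\top\boldsymbol h}/\int e^{\theta^\top\boldsymbol h}\mathrm d\gamma$. For small $\epsilon_0$, the measure $g_\theta\gamma$ is Gaussian, and any $Q$ such measures form a leakage in $\mathcal G$. With norms taken under $\gamma$, hypercontractivity gives

$$\|e^{\theta^\top\boldsymbol h}-1-\theta^\top\boldsymbol h\|_3\le\sum_{j\ge2}(3e\rho)^j\le C\rho^2.$$

The normalizing constant is thus $1+\mathcal O(\rho^2)$, and

$$\|g_\theta-1-\theta^\top\boldsymbol h\|_3\le C\rho^2.\tag{12}$$

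**Expansion of the MI.** Let $g$ be any mixture of the $g_\theta$, and let $\vartheta$ be the mean of $\theta$ under the mixing law. By convexity of the norm, Equation 12 holds for the pair $(g,\vartheta)$. For $x\ge-1$ we have $|(1+x)\log(1+x)-x-x^2/2|\le|x|^3/2$. Taking $x=g-1$ gives

$$\int g\log g\,\mathrm d\gamma=\tfrac12|\vartheta|^2+\mathcal O(\rho^3).$$

Apply this to $Q$ such mixtures $(g_y,\vartheta_y)$ and to their average. The leakage that they define satisfies

$$\mathsf{MI}=\frac1{2Q}\sum_y|\vartheta_y|^2-\frac12\Big|\frac1Q\sum_y\vartheta_y\Big|^2+\mathcal O(\rho^3),\tag{13}$$

with an absolute constant in the remainder. In particular $\mathsf{MI}\le C\rho^2=C\epsilon^{4/5}$.

**Reduction to parameter estimation.** Draw all coordinates of $\theta_1,\dots,\theta_Q$ independently from the prior of Fact 5 with $a=\rho/\sqrt d$, and let class $y$ leak according to $g_{\theta_y}\gamma$. Expectations now include this prior. Let $\bar\theta_y$ and $\bar g_y$ be the posterior means of $\theta_y$ and $g_{\theta_y}$.

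The PI is linear in the leakage distribution. Given the profiling set, the expected PI of the output of $\mathcal A$ is therefore its PI against the leakage $(\bar g_y)$, which is at most the MI of that leakage. We apply Equation 13 to $(g_{\theta_y})$ and to $(\bar g_y)$. The pairs $(\theta_y,\bar\theta_y)$ are independent, identically distributed and centered, so

$$\mathbb E\,\mathsf R(\mathcal A)\ge\frac{Q-1}{2Q}\big(\mathbb E|\theta_1|^2-\mathbb E|\bar\theta_1|^2\big)-C\rho^3=\frac{Q-1}{2Q}\,\mathbb E|\theta_1-\bar\theta_1|^2-C\rho^3.$$

The Fisher information for coordinate $j$ is at most

$$\int h_j^2\,g_\theta\,\mathrm d\gamma\le1+\|h_j\|_4^2\,\|g_\theta-1\|_2\le1+C\rho.$$

Applying Fact 5 to each coordinate, conditionally on the others, we get

$$\mathbb E|\theta_1-\bar\theta_1|^2\ge\frac d{n(1+C\rho)+\pi^2d/\rho^2}\ge\big(1-C\epsilon^{1/5}\big)\epsilon.$$

Finally, $\rho^3=\epsilon^{6/5}$ and $\frac{Q-1}{2Q}\epsilon=\frac{(Q-1)d}{2N}\ge\epsilon/4$. The claimed bound holds on average over the prior, hence for some leakage in its support. □

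*Proof of Corollary 2.* Theorem 3 gives the lower bound. By Theorem 2 and Equation 9, the ratio of $\mathbb E\,\mathsf R(\mathsf{TA})$ to $(Q-1)d/(2N)$ is at most $(1+C\epsilon^{1/5})\big(1+\min\{1/d,4d/Q\}\big)$. The minimum is at most $(4/(Qd))^{1/3}$, which tends to zero. □

## D Proofs of Section 5

### D.1 Upper Bound on the TI

With $\zeta$ as in Appendix C.1, Jensen's inequality gives

$$\log\mathsf m=\log\mathsf p+\zeta-\log\mathbb E_{\mathsf p}[e^\zeta\mid\boldsymbol L]\le\log\mathsf p+\zeta-\mathbb E_{\mathsf p}[\zeta\mid\boldsymbol L].$$

Write $\zeta=\sum_{j\le J}a_j\tau_j$ in a fixed orthonormal basis of $\mathcal T_0^\perp$. Let $s_j$ be the average of $\tau_j-\mathbb E_{\mathsf p}[\tau_j\mid\boldsymbol L]$ over the profiling set. The traces are independent and the classes are balanced, so $\mathbb Es_j=0$ and $\mathbb Es_j^2\le1/N$. By Cauchy–Schwarz,

$$\mathbb E\,\mathsf{TI}_N\le\mathsf{MI}+\mathbb E\sum_ja_js_j\le\mathsf{MI}+\sqrt{\mathbb E\|\zeta\|_{\mathsf p}^2\cdot J/N}.$$

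Lemma 3(i) concludes. □

### D.2 Lower Bound on the TI

**Lemma 4.** *Let $W$ consist of the first $D$ coordinates of a uniform point on the sphere of radius $\sqrt m$ in $\mathbb R^m$, where $m\ge D+3$. For $n\geq2$ and $s^2=1-1/n$,*

$$\mathsf D_{\mathsf{KL}}(sW\|\gamma)\le\frac{D(D+2)}{2m(m-D-2)}+\frac D{2n^2}.$$

*Proof.* Write $W=\sqrt m\,G'/|G|$, where $G$ is standard Gaussian in $\mathbb R^m$ and $G'$ consists of its first $D$ coordinates. Let $\mathsf h$ denote differential entropy. Since $\mathbb E|W|^2=D$, we have $\mathsf D_{\mathsf{KL}}(W\|\gamma)=\mathsf h(G')-\mathsf h(W)$. The vector $W$ is independent of $|G|$. Computing the mutual information between $G'$ and $|G|^2$ in both orders therefore gives

$$\mathsf h(G')-\mathsf h(W)-\tfrac D2\,\mathbb E\log(\chi^2_m/m)=\mathsf h(\chi^2_m)-\mathsf h(\chi^2_{m-D}).$$

For $x>1$, the function $\mathsf h(\chi^2_{2x})=x+\log(2\Gamma(x))+(1-x)\psi(x)$ has derivative

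$$1-(x-1)\psi'(x)\le\frac{x+1}{2x^2}\le\frac1{2(x-1)}.$$

Together with Equation 3, this gives $\mathsf D_{\mathsf{KL}}(W\|\gamma)\le\frac D2\big(\frac1{m-D-2}-\frac1m\big)$. Scaling by $s$ adds $\frac D2(s^2-1-\log s^2)\le D/(2n^2)$. □

Let $\widetilde{\mathsf f}_y$ be the conditional density of one profiling trace of class $y$, given all the templates. Let $\widetilde{\mathsf{MI}}$ be the MI of the leakage $(\widetilde{\mathsf f}_y)$. We have $\mathbb E\,\widetilde{\mathsf f}_y=\mathsf f_y$, and the MI is convex in the leakage distribution, so $\mathbb E\,\widetilde{\mathsf{MI}}\ge\mathsf{MI}$. Moreover, the conditional expectation of $\mathsf{TI}_N$ given the templates is exactly their PI against $(\widetilde{\mathsf f}_y)$. Lemma 1(a), applied to that leakage, gives

$$\mathbb E\,\mathsf{TI}_N\ge\mathsf{MI}-\frac1Q\sum_y\mathbb E\,\mathsf D_{\mathsf{KL}}(\widetilde{\mathsf f}_y\|\widehat{\mathsf f}_y).\tag{14}$$

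It remains to identify $\widetilde{\mathsf f}_y$. For pooled or general templates, the normalized residual of a trace is $z-e_y=X^\top\beta$, for a fixed vector $\beta\in\mathbb R^m$ with $|\beta|^2=1-1/n$. In the polar decomposition $X=O(mS_y)^{1/2}$, the frame $O$ is uniform and independent of all the templates. So $S_y^{-1/2}(z-e_y)=\sqrt m\,O^\top\beta$ is independent of the templates and has the law of $sW$.

By affine invariance, $\mathsf D_{\mathsf{KL}}(\widetilde{\mathsf f}_y\|\widehat{\mathsf f}_y)=\mathsf D_{\mathsf{KL}}(sW\|\gamma)$. Since $m\ge n-1$, Lemma 4 bounds this by $CD^2/n^2$. For diagonal templates, the coordinates are independent, and the one-dimensional case gives $CD/n^2$. Both quantities are at most $C\epsilon^2$, so Equation 14 completes the proof of Theorem 4. □

## References

[Ait75] J. Aitchison. Goodness of prediction fit. *Biometrika*, 62(3), 1975.

[AY81] H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.*, 81, 1981.

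[BD87] S. B. Bull and A. Donner. The efficiency of multinomial logistic regression compared with multiple group discriminant analysis. *J. Amer. Statist. Assoc.*, 82(400), 1987.

[BHM+19] O. Bronchain, J. M. Hendrickx, C. Massart, A. Olshevsky, and F.-X. Standaert. Leakage certification revisited: Bounding model errors in side-channel security evaluations. In *CRYPTO*, 2019.

[BLM13] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[BLW24] X. Bing, B. Li, and M. Wegkamp. A new regression lens on multi-class classification. arXiv:2402.14260.

[CDSU23] G. Cassiers, H. Devillez, F.-X. Standaert, and B. Udvarhelyi. Efficient regression-based linear discriminant analysis for side-channel security evaluations. *IACR TCHES*, 2023(3).

[CK13] O. Choudary and M. G. Kuhn. Efficient template attacks. In *CARDIS*, 2013.

[CLM24] H. Chardon, M. Lerasle, and J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

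[CRBO24] A. Chowdhury, A. Roy, C. Brunetta, and E. Oswald. Leakage certification made simple. In *CRYPTO*, 2024.

[CRR02] S. Chari, J. R. Rao, and P. Rohatgi. Template attacks. In *CHES*, 2002.

[DS01] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[Efr75] B. Efron. The efficiency of logistic regression compared to normal discriminant analysis. *J. Amer. Statist. Assoc.*, 70(352), 1975.

[GL95] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

[GO69] S. G. Ghurye and I. Olkin. Unbiased estimation of some multivariate probability densities and related functions. *Ann. Math. Statist.*, 40(4), 1969.

[IUH25] A. Ito, R. Ueno, and N. Homma. Perceived information revisited II. *IACR TCHES*, 2025(1):450–474.

[Jan97] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

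[LJ08] P. Liang and M. I. Jordan. An asymptotic analysis of generative, discriminative, and pseudolikelihood estimators. In *ICML*, 2008.

[MCHS23] L. Masure, G. Cassiers, J. Hendrickx, and F.-X. Standaert. Information bounds and convergence rates for side-channel security evaluators. *IACR TCHES*, 2023(3):522–569.

[Mui82] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[RMB74] I. S. Reed, J. D. Mallett, and L. E. Brennan. Rapid convergence rate in adaptive arrays. *IEEE Trans. Aerosp. Electron. Syst.*, 10(6), 1974.

[RSV+11] M. Renauld, F.-X. Standaert, N. Veyrat-Charvillon, D. Kamel, and D. Flandre. A formal study of power variability issues and side-channel attacks for nanoscale devices. In *EUROCRYPT*, 2011.

[SLP05] W. Schindler, K. Lemke, and C. Paar. A stochastic model for differential side channel cryptanalysis. In *CHES*, 2005.

[ZWB+23] C. Zheng, G. Wu, F. Bao, Y. Cao, C. Li, and J. Zhu. Revisiting discriminative vs. generative classifiers: Theory and implications. In *ICML*, 2023.
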